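# FROM STATISTICAL RISK TO DESCRIPTION LENGTH: CONVERSE THEOREMS FOR LIKELIHOOD WITH I.I.D. DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Risk bounds for penalized likelihood are commonly derived from a coding property of the penalty. We prove converses for i.i.d. data. Suppose that, for every true density and sample size, an exponential inequality bounds the loss by the pointwise redundancy. Then a constant multiple of the penalty, summed over dyadic sample sizes, satisfies Kraft's inequality. For increasing penalties that grow by a fixed factor when the sample size doubles, the two properties are equivalent up to constants.

We then take a family with an integrable envelope on an atomless space. We study the worst squared Hellinger loss of maximum likelihood over its finite subfamilies, with an arbitrary true density adjoined. For $0<\beta<1$, this loss is $O(n^{-\beta})$ with exponential tails if and only if the minimax coding regret is $O(n^{1-\beta})$. If only the expected loss is $O(n^{-\beta})$, the regret is $O(n^{(2-2\beta)/(2-\beta)})$, and this exponent is best possible. For convex families, and for families with bounded density ratios, the same hypothesis gives regret $O(n^{1-\beta}\log^2 n)$.

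## 1. INTRODUCTION

The minimum description-length (MDL) principle holds that a criterion which compresses the data should also estimate their distribution. Barron and Cover (1991) proved this for two-stage codes on countable families. Barron, Huang, Li and Luo (2008) extended the risk bound to uncountable families, for penalties that dominate the complexity plus the distortion of a countable cover.

These conditions are sufficient. They leave open whether coding is merely one way to prove risk bounds, or whether a likelihood procedure with such bounds must be a code. We show that it must be, up to constants and a sum over sample sizes.

There is a model for such a conclusion. When Kullback and squared Hellinger losses are comparable, the minimax risk of a nonparametric family has the order of its minimax *expected* redundancy per observation (Haussler and Opper 1997, Yang and Barron 1999). That theorem concerns the best estimator, and likelihood maximization can be slower (Birgé and Massart 1993). We give the corresponding theory for maximum likelihood, in which the minimax *pointwise* regret takes the place of the redundancy.

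**1.1. Two kinds of valid penalty.** Let $\{p_f:f\in\mathcal F\}$ be probability densities with respect to a $\sigma$-finite measure $\mu$. Write $p^n$ for the $n$-fold product of a density $p$, and $P_p$, $E_p$ for i.i.d. sampling from $p$. Let $D$ be the Kullback divergence and $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Logarithms are natural.

The integral of a supremum over $\mathcal F$ means the supremum of the corresponding integrals over finite subfamilies. This is the ordinary integral when $\mathcal F$ is countable, or when every member is a pointwise limit of a sequence from one countable subfamily.

A penalty $L:\mathcal F\to\mathbb R$ is *codelength valid* at sample size $n$ if the optimized criterion satisfies Kraft's inequality,
$$\int \sup_{f\in\mathcal F}\,p_f^n(x)\,e^{-L(f)}\,d\mu^n(x)\le 1. \tag{1.1}$$
A penalty $pen_n$ is *risk valid*, with constants $0<\eta<1$ and $c>0$, if for every density $p$
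$$E_p\sup_{f\in\mathcal F}\exp\Big\{\eta\Big[c\,nH^2(p,p_f)-\log\frac{p^n(X^n)}{p_f^n(X^n)}-pen_n(f)\Big]\Big\}\le 1. \tag{1.2}$$
For a sequence of penalties, the constants are required not to depend on $n$. The two names are borrowed from Chatterjee and Barron (2014).

At the penalized likelihood estimator $\hat f$, inequality (1.2) says that the loss exceeds the pointwise redundancy by at most an exponential variable. Jensen's inequality then gives the resolvability bound
$$c\,E_pH^2(p,p_{\hat f})\le\inf_f\{D(p\|p_f)+pen_n(f)/n\}.$$
When the covering condition $(*)$ of Barron et al (2008) holds for every target, their argument gives (1.2) with $\eta=1/2$ and $c=1$.

Our first main result, Theorem 3.2, is that (1.2) forces a multiple of
$$pen_1+pen_2+pen_4+\cdots+pen_{2^{\lfloor\log_2n\rfloor}}$$
to satisfy (1.1). No condition is placed on the densities. Thus a guarantee for random samples yields a code for every individual sequence.

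**1.2. Regret and the risk of maximum likelihood.** By Shtarkov (1987), the minimax pointwise regret of $\mathcal F$ is
$$R_n=\log\int\sup_f p_f^n\,d\mu^n.$$
It is nondecreasing in $n$, and $R_n\le nR_1$. So it is finite exactly when the envelope integral $B=e^{R_1}$ is finite.

A converse needs a notion of risk that is not small for trivial reasons. In a family of tiny Hellinger diameter every estimator is accurate, however badly the likelihood behaves. We therefore let the family compete against an arbitrary true density.

For a density $p$ and a finite $G\subset\mathcal F$, let $\hat p$ maximize the likelihood over the finite, correctly specified model $\{p\}\cup\{p_f:f\in G\}$. Ties may be broken in any way. Set
$$r_n=\sup_{p,\,G}\;E_pH^2(p,\hat p).$$
We say that maximum likelihood has *rate $n^{-\beta}$ with exponential tails* if there are $c,C>0$ such that, for all $n$, $p$ and $G$,
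$$P_p\{nH^2(p,\hat p)\ge t\}\le e^{-ct}\qquad\text{whenever } t\ge Cn^{1-\beta}. \tag{1.3}$$
This is the form of conclusion that bracketing entropy provides (Wong and Shen 1995). Our converses concern these worst-case notions. They do not bound from below the risk of one particular maximizer over all of $\mathcal F$ at targets inside $\mathcal F$.

**Theorem 1.1.** *Let $\mu$ be atomless, let $B<\infty$, and let $0<\beta<1$.*

*(a) For every $n$, $r_n\le 12(R_n+1)/n$.*

*(b) Maximum likelihood has rate $n^{-\beta}$ with exponential tails if and only if $R_n=O(n^{1-\beta})$.*

*(c) If $r_n=O(n^{-\beta})$, then $R_n=O(n^{(2-2\beta)/(2-\beta)})$.*

*(d) Suppose that the densities form a convex set, or that $p_f\le Ap_g$ for a constant $A$ and all $f,g\in\mathcal F$. If $r_n=O(n^{-\beta})$, then $R_n=O(n^{1-\beta}\log^2n)$.*

*(e) There is a countable family of densities on a bounded interval, all bounded by $1$, for which $r_n=O(n^{-\beta}\log^{3/2}n)$ and $R_n\ge c\,n^{(2-2\beta)/(2-\beta)}$ for some $c>0$ and all large $n$.*

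In terms of exponents, let $\alpha^*$ and $\beta^*$ be the suprema of the $\alpha,\beta\in[0,1]$ for which $R_n/n=O(n^{-\alpha})$ and $r_n=O(n^{-\beta})$. Under the assumptions of the theorem,
$$\alpha^*\le\beta^*\le\frac{2\alpha^*}{1+\alpha^*}.$$
The left inequality is an equality for the families in (d). The right one is an equality for the families in (e). For the latter, maximum likelihood converges polynomially faster than any inequality of the form (1.3) can show.

**1.3. Earlier work.** The direction from codes to risk is the familiar one. Besides the papers above, see Zhang (2006), Grünwald (2007), and Kawakita and Takeuchi (2016). Chatterjee and Barron (2014) verify both kinds of validity for particular penalties, by separate arguments. Grünwald and Mehta (2019) bound risk by the Shtarkov integral of a tilted family that depends on the true distribution. Rakhlin and Sridharan (2017) relate regret inequalities to martingale tail bounds. Section 2 gives the form of the direct implication that we need. The main subject of this paper is the reverse implication.

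Upper bounds on regret through entropy or Rademacher averages appear in Opper and Haussler (1999), Cesa-Bianchi and Lugosi (2001), Grünwald and Mehta (2019), Bilodeau, Foster and Roy (2020), and Jia, Polyanskiy and Rakhlin (2025). These use bounded log density ratios or covers in supremum norms. The closest published two-sided result is that of Mourtada (2023) for Gaussian location models. It determines the regret from covering numbers and local Gaussian widths, which also govern least squares. Our converses start from the statistical conclusion itself and use no covering hypothesis. The practice of excluding trivial consistency by passing to subfamilies goes back to Vapnik and Chervonenkis (1991).

Our method is to sample from the normalized maximum likelihood distribution. This distribution is exchangeable, so after conditioning on an initial segment, the next block is close to i.i.d. The conditioning device is known from correlation rounding and information-theoretic de Finetti theorems (Raghavendra and Tan 2012, Brandão and Harrow 2013, Berta, Gavalakis and Kontoyiannis 2024). What is special here is that one decreasing sequence measures three things. Its sum is the regret, its terms measure overfitting, and its decrements measure dependence.

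Section 3 develops this observation and proves the converse for penalties. Sections 4 and 5 treat maximum likelihood with exponential tails and in expectation. Section 6 gives the extremal family.

## 2. RISK BOUNDS FROM CODELENGTHS

The direct implication uses the code to predict an auxiliary sequence, in which about half of the observations have been replaced.

**Theorem 2.1.** *If $L$ is codelength valid at sample size $n$, then $2L$ is risk valid with $\eta=3/4$ and $c=1/6$.*

**Proof of Theorem 2.1:** We may take $\mathcal F$ finite, the densities everywhere finite, and $\mu$ a probability measure. Fix $p$ and $0<\varepsilon<1$. Normalize the integrand of (1.1), and mix it with the constant density, giving the latter weight $\varepsilon$. The result $q$ has positive finite conditional densities $g_i=q(\cdot\,|z^{i-1})$, and for all $f$ and $z^n$,
$$\prod_{i=1}^n\frac{p_f(z_i)}{g_i(z_i)}\le\frac{e^{L(f)}}{1-\varepsilon}. \tag{2.1}$$

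For a positive density $g$, let
$$A_g=\int p^{1/4}g^{3/4},\qquad u_g=p^{1/4}g^{3/4}/A_g,\qquad \nu_{g,x}=\tfrac12\delta_x+\tfrac12\,g\,d\mu.$$
Put $I=\int p_f^{3/2}g^{-1/2}$. Jensen's inequality gives
$$I\ge\Big(\int\sqrt{p_fg}\Big)^{-1}\ge e^{H^2(p_f,g)/2},\qquad A_g\le\Big(\int\sqrt{pg}\Big)^{1/2}\le e^{-H^2(p,g)/4}.$$
Also $H^2(p_f,g)+H^2(p,g)\ge H^2(p,p_f)/2$. By the arithmetic-geometric mean inequality,
$$u_g(x)\int\Big(\frac{p_f}{g}\Big)^{3/2}d\nu_{g,x}\;\ge\;p(x)^{1/4}p_f(x)^{3/4}\frac{\sqrt I}{A_g}\;\ge\;p(x)^{1/4}p_f(x)^{3/4}e^{H^2(p,p_f)/8}. \tag{2.2}$$
The last expression does not involve $g$.

Now generate pairs in succession, drawing $x_i$ from $u_{g_i}$ and then $z_i$ from $\nu_{g_i,x_i}$. The marginal density of $x^n$ is
$$M(x^n)=\int\prod_{i=1}^n u_{g_i}(x_i)\,\nu_{g_i,x_i}(dz_i).$$
Insert the $3/2$ power of (2.1) into this integral. Then apply (2.2) to $z_n,z_{n-1},\ldots,z_1$ in turn. For every $f$ this gives
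$$M(x^n)\ge(1-\varepsilon)^{3/2}e^{-3L(f)/2}\,p^n(x^n)^{1/4}\,p_f^n(x^n)^{3/4}\,e^{nH^2(p,p_f)/8}.$$
Maximize over $f$, integrate, and let $\varepsilon\to0$. This completes the proof.

The constant $R_n+1$ is codelength valid for $\mathcal F$ with $p$ adjoined. Since $\hat p$ is at least as likely as $p$, Theorem 2.1 gives
$$E_p\exp\{nH^2(p,\hat p)/8\}\le\exp\{3(R_n+1)/2\}.$$
Jensen's inequality proves Theorem 1.1(a). Markov's inequality bounds the probability in (1.3) by $e^{-t/16}$ when $t\ge24(R_n+1)$. This proves the sufficiency in Theorem 1.1(b).

## 3. CODELENGTHS FROM RISK BOUNDS

We turn to the converse. Fix a finite $G\subset\mathcal F$, a nonnegative function $L$ on $G$, and a length $N$. Define
$$S=\int\max_{f\in G}p_f^Ne^{-L(f)},\qquad q=\frac1S\max_{f\in G}p_f^Ne^{-L(f)}.$$
Draw $X^N$ from $q$, and let $\hat f$ be the first maximizer in a fixed ordering of $G$. The joint law of $(\hat f,X^N)$ is unchanged by permuting the observations. Probabilities and expectations without a subscript refer to this law.

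Let $q_j$ be the marginal density of $X^j$, and set
$$\Lambda_j=\log\frac{p_{\hat f}^j(X^j)}{q_j(X^j)},\qquad b_j=E\Lambda_j,\qquad a_j=b_{j+1}-b_j.$$
These expectations are finite. Indeed, $q_j\ge p_f^je^{-L(f)}/S$ bounds $\Lambda_j$ above. The joint density of $\{\hat f=f\}$ and $X^j$ is at most $p_f^j/S$, so $Ee^{-\Lambda_j}\le|G|/S$. We have $b_0=0$ and
$$b_N=\log S+EL(\hat f). \tag{3.1}$$

For a given $j$, the role of the true density will be played by the random predictive density
$$p=q(\cdot\,|X^j).$$
Write $\ell=\log(p_{\hat f}/p)$, and let $Y=(Y_1,\ldots,Y_k)=(X_{j+1},\ldots,X_{j+k})$. The departure of this block from an i.i.d. sample is
$$K(j,k)=E\log\frac{q(Y|X^j)}{p^k(Y)}\ge0.$$

**Lemma 3.1.** *For $j+k\le N$,*
$$E\,\ell(Y_i)=a_j\quad(1\le i\le k),\qquad K(j,k)=ka_j-(b_{j+k}-b_j). \tag{3.2}$$
*In particular, $a_0\ge a_1\ge\cdots\ge a_{N-1}$.*

**Proof of Lemma 3.1:** We have $\ell(Y_1)=\Lambda_{j+1}-\Lambda_j$, and each $Y_i$ has the same joint law with $(\hat f,X^j)$. This gives the first identity. The second is the expectation of
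$$\log\frac{q(Y|X^j)}{p^k(Y)}=\sum_{i=1}^k\ell(Y_i)-(\Lambda_{j+k}-\Lambda_j).$$
Finally, $a_j-a_{j+1}=K(j,2)\ge0$. This completes the proof.

**Theorem 3.2.** *Let $0<\eta<1$. Suppose that, for each $k=1,2,4,\ldots$ not exceeding $n$ and for every density $p$,*
$$E_p\sup_{f\in\mathcal F}\Big(\frac{p_f^k(X^k)}{p^k(X^k)}\,e^{-pen_k(f)}\Big)^{\eta}\le1. \tag{3.3}$$
*This holds in particular if the penalties are risk valid with constant $\eta$. Then*
$$L_n(f)=5\lceil2/\eta\rceil\sum_{l\ge0:\,2^l\le n}pen_{2^l}(f)$$
*is codelength valid at sample size $n$.*

**Proof of Theorem 3.2:** Taking $p=p_f$ in (3.3) shows that the penalties are nonnegative. Put $s=\lceil2/\eta\rceil$, $m=\lfloor\log_2n\rfloor$ and $N=s(2^{m+1}-1)\ge n$. Use the construction above with $L=L_n$ and any finite $G$. It suffices to show $S\le1$, because integrating out coordinates then gives Kraft's inequality at length $n$.

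Write $\pi_k=E\,pen_k(\hat f)$. Condition on $X^j$ and apply (3.3) to the predictive density $p$. A change of measure gives
$$E\Big[\exp\Big\{\eta\sum_{i=1}^k\ell(Y_i)-\eta\,pen_k(\hat f)\Big\}\frac{p^k(Y)}{q(Y|X^j)}\Big]\le1.$$
The dependence of $\hat f$ on later observations is harmless, since (3.3) contains a supremum over $f$. Jensen's inequality yields $\eta(ka_j-\pi_k)\le K(j,k)$. By (3.2), this is the contraction
$$\frac{b_{j+k}-b_j}{k}\le(1-\eta)\,a_j+\eta\,\frac{\pi_k}{k}. \tag{3.4}$$
With $j=0$ and $k=1$ it gives $a_0\le\pi_1$.

Divide $0,\ldots,N-1$ into $s$ blocks of length $1$, then $s$ blocks of length $2$, and so on up to length $2^m$. Let $D_l$ be the positive part of the sum of the $a_j$ over the last block of length $2^l$, and put $D_{-1}=0$.

The first term of a block is at most the average over the preceding block. Iterating (3.4) shows that the sum over the $t$th block of length $2^l$ is at most
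$$2(1-\eta)^tD_{l-1}+\pi_{2^l}.$$
For $l=0$ this follows directly from $a_j\le a_0\le\pi_1$.

Since $(1-\eta)^s\le1/4$, we obtain $D_l\le\frac12D_{l-1}+\pi_{2^l}$. Hence $\sum_lD_l\le2\sum_l\pi_{2^l}$. Summing over all blocks,
$$b_N\le s\sum_{l=0}^m(2D_{l-1}+\pi_{2^l})\le5s\sum_{l=0}^m\pi_{2^l}=EL_n(\hat f).$$
By (3.1), $\log S\le0$. This completes the proof.

**Corollary 3.3.** *Suppose that $pen_n(f)$ is nonnegative and nondecreasing in $n$, and that $pen_{2n}\ge(1+\delta)pen_n$ for some $\delta>0$. Then some constant multiple of the sequence is risk valid if and only if some constant multiple is codelength valid at every sample size.*

**Proof of Corollary 3.3:** The sum in Theorem 3.2 is at most $(1+1/\delta)pen_n$, and increasing a penalty preserves (1.1). The other direction is Theorem 2.1.

**Remarks.** The sum over sample sizes cannot be removed in general. In the Bernoulli family, the maximized log likelihood ratio exceeds $t$ with probability at most $2e^{-t}$. So a penalty that does not grow with $n$ satisfies (3.3), whereas the regret is of order $\log n$. The theorem thus extends the familiar passage from a bounded charge per parameter for estimation to a logarithmic charge for coding.

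The hypothesis also follows from the conclusion of Corollary 3.2 in Barron et al (2008), when that conclusion holds for all targets. It implies that the minimized pointwise redundancy falls below $-t$ with probability at most $e^{-t/2}$. Then $pen_k+4\log2$ satisfies (3.3) with $\eta=1/4$.

Targets outside the family are needed. In the normal location family on the whole line, a constant penalty satisfies (3.3) at every target in the family, yet the regret is infinite.

## 4. MAXIMUM LIKELIHOOD RATES WITH EXPONENTIAL TAILS

Condition (3.3) concerns the size of the maximized likelihood, while (1.3) concerns the location of the maximizer. To connect them, write
$$W_n=W_n(p,G)=\max_{f\in G}\log\frac{p_f^n(X^n)}{p^n(X^n)}.$$
Note that $E_pe^{W_n}\le e^{R_n}\le B^n$. The next lemma converts excess likelihood into estimation error by making fine holes in the true density.

**Lemma 4.1.** *Let $\mu$ be atomless. Fix $n$, $p$, a finite $G$ and $\tau>0$, and put $\theta=1-e^{-\tau/n}$. There are densities $p_{(i)}$ such that the maximum likelihood estimator over $G$ with $p_{(i)}$ adjoined satisfies*
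$$\liminf_{i\to\infty}P_{p_{(i)}}\{H^2(p_{(i)},\hat p)\ge\theta\}\ge P_p\{W_n(p,G)>\tau\}.$$
*In particular,*
$$r_n\ge\frac{\tau}{n+\tau}\,P_p\{W_n>\tau\}. \tag{4.1}$$

**Proof of Lemma 4.1:** The distribution with density $p$ is atomless, so it carries a uniform random variable $T$. Let $A_i$ be the set where the fractional part of $iT$ is less than $1-\theta$, and put $p_{(i)}=p1_{A_i}/(1-\theta)$.

For every $h$ integrable under $p$ we have $\int hp_{(i)}\to\int hp$. To see this, condition on $T$ and approximate by step functions. The same convergence holds for the $n$-fold products, since the density ratios are uniformly bounded and sums of product functions are dense in $L_1$. Hence the probability of the fixed set $\{W_n(p,G)>\tau\}$ under $p_{(i)}$ converges to its probability under $p$.

On samples from $p_{(i)}$ we have $p_{(i)}^n=e^\tau p^n$. So on that set the estimator belongs to $G$. For each $f\in G$,
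$$\int\sqrt{p_{(i)}p_f}\;\longrightarrow\;\sqrt{1-\theta}\int\sqrt{p\,p_f}\;<\;1-\theta/2.$$
Thus, for large $i$, every member of $G$ has squared Hellinger distance more than $\theta$ from $p_{(i)}$. Finally, $\theta\ge\tau/(n+\tau)$. This completes the proof.

**Proof of Theorem 1.1(b):** Only the necessity remains. Assume (1.3), and put $b=2\log B$ and $\tau_n=(1+b)Cn^{1-\beta}$.

If $\tau_n\le\tau\le bn$, then $n\theta\ge\tau/(1+b)$. Lemma 4.1 and (1.3) give
$$P_p\{W_n>\tau\}\le e^{-c\tau/(1+b)}.$$
If $\tau\ge bn$, Markov's inequality bounds this probability by $B^ne^{-\tau}\le e^{-\tau/2}$.

Define $\eta$ by $2\eta=\min\{1/2,\,c/(1+b)\}$. The probability is at most $e^{-2\eta\tau}$ for all $\tau\ge\tau_n$, and so
$$E_pe^{\eta W_n}\le e^{\eta\tau_n}+1\le2e^{\eta\tau_n}.$$
The constant penalties $\tau_n+\eta^{-1}\log2$ therefore satisfy (3.3). Theorem 3.2 gives $R_n=O(n^{1-\beta})$. This completes the proof.

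Statistical results now become coding theorems. We use Theorem 1 of Wong and Shen (1995). Let $\mathcal H(u)$ be the bracketing entropy of $\{\sqrt{p_f}\}$ in $L_2(\mu)$. Their theorem provides positive absolute constants $c_1,\ldots,c_4$ such that
$$\int_{\epsilon^2/2^8}^{\sqrt2\,\epsilon}\sqrt{\mathcal H(u/c_3)}\,du\le c_4\sqrt n\,\epsilon^2$$
implies
$$P_p\Big\{\sup_{f:\,H(p,p_f)\ge\epsilon}\;p_f^n(X^n)/p^n(X^n)\ge e^{-c_1n\epsilon^2}\Big\}\le4e^{-c_2n\epsilon^2}.$$

**Corollary 4.2.** *Suppose $\mathcal H(u)=O(u^{-\rho})$ as $u\to0$. Then $R_n=O(n^{\rho/(2+\rho)})$ if $0<\rho<2$, and $R_n=O(n^{1-1/\rho})$ if $\rho>2$. No lower bound on the densities is required.*

**Proof of Corollary 4.2:** Attaching an independent uniform coordinate makes $\mu$ atomless. It preserves the regret and does not increase the entropy. A finite set of brackets gives $B<\infty$, and adjoining $p$ adds one bracket.

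The integral condition holds for $\epsilon^2\ge Cn^{-2/(2+\rho)}$ in the first case, and for $\epsilon^2\ge Cn^{-1/\rho}$ in the second. This gives (1.3), and Theorem 1.1(b) applies.

For example, the decreasing densities on $[0,1]$ bounded by a fixed constant have $\rho=1$. Their regret on arbitrary sequences is therefore $O(n^{1/3})$, with no logarithmic factor.

## 5. MAXIMUM LIKELIHOOD RATES IN EXPECTATION

A bound on expected loss gives no control of exponentially rare events. We must now find an i.i.d. source under which overfitting is common. For this we apply Section 3 with $L=0$, and choose the block with more care.

Fix $0<\gamma<1$. Call $n$ a *record* if $R_m/m^\gamma\le R_n/n^\gamma$ for all $m\le n$. In the next lemma, constants depend only on $\gamma$ and $B$.

**Lemma 5.1.** *Let $B<\infty$. There are $\delta,C>0$ with the following property. Suppose that $n$ is a record, that $R=R_n\ge C$, and that $1\le k\le\delta n$. Then there are a finite $G\subset\mathcal F$ and an index $j$ with $j+k\le n/2$ such that the construction of Section 3, with $N=n$ and $L=0$, satisfies*
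$$a_j\ge\frac R{2n},\qquad K(j,k)\le\frac{Ck^2R}{n^2},\qquad E\,\ell(Y_1)^2\le\frac{CR\log n}{n}, \tag{5.1}$$
*and*
$$P\Big\{\sum_{i=j+1}^n\ell(X_i)<R/4\Big\}\le2e^{-R/8}. \tag{5.2}$$

**Proof of Lemma 5.1:** Choose $G$ with $\log S\ge3R/4$. Then $\Lambda_n=b_n=\log S$. Write $m_i=\max_{f\in G}p_f^i$. For every $j$,
$$Ee^{\Lambda_j}\le\int m_j\le e^{R_j}, \tag{5.3}$$
so $b_j\le R_j$.

*Choice of the block.* Take $\delta<1/4$ with $(2\delta)^\gamma\le1/4$, and let $J=\lfloor\delta n\rfloor$. Since $R\le n\log B$, a large $C$ ensures $J\ge\delta n/2$. For $j\le2J$ the record property gives $R_j\le R/4$. As the $a_j$ decrease,
$$a_j\ge\frac{b_n-b_j}{n-j}\ge\frac R{2n}\quad(j\le2J),\qquad a_J\le\frac{b_J}J\le\frac R{4J}.$$
There are $\lfloor J/k\rfloor$ successive intervals of length $k$ in $[J,2J]$. One of them has $a_j-a_{j+k}\le2ka_J/J$. By (3.2), $K(j,k)\le k(a_j-a_{j+k})$. This proves the first two parts of (5.1).

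*Tails of $\ell$.* We have
$$m_n(x^j,x,y)\le m_1(x)\,m_{n-1}(x^j,y),\qquad m_{n-1}(x^j,y)\le\int m_n(x^j,x',y)\,d\mu(x').$$
Integrating in $y$ shows that the predictive density lies under the envelope:
$$p\le m_1. \tag{5.4}$$
Given $X^j$, the variable $Y_1$ has density $p$, and $e^\ell\le m_1/p$. So $P\{\ell(Y_1)>t\}\le Be^{-t}$.

If $\ell(Y_1)<-t$, then (5.4) gives $p_{\hat f}(Y_1)\le e^{-t}m_1(Y_1)$. On that event, $m_n$ is at most $e^{-t}m_1(Y_1)$ times $m_{n-1}$ of the other coordinates. Since $\int m_{n-1}\le S$, this event also has probability at most $Be^{-t}$.

*Second moment of $\ell$.* Put $v=n-j$. Expanding the product shows that, for any density $p$,
$$\int\max_{f\in G}\prod_{i=1}^v\frac{p(x_i)+p_f(x_i)}2\le2^{-v}\sum_{i=0}^v\binom vi\int m_i\le e^R.$$
The change of measure used for (3.4) then gives
$$v\,E\log\frac{1+e^{\ell(Y_1)}}2\le R+K(j,v)\le R+va_j.$$
Now $\log((1+e^\ell)/2)=\ell/2+\log\cosh(\ell/2)$. It follows that
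$$E\log\cosh(\ell(Y_1)/2)\le R/v+a_j/2=O(R/n).$$
Where $|\ell|\le3\log n$, the square $\ell^2$ is at most a constant times $(\log n)\log\cosh(\ell/2)$. By the tail bounds, the remaining values contribute $O(1/n)$ to $E\ell^2$. This proves the last part of (5.1).

*The total gain.* The sum in (5.2) equals
$$\Lambda_n-\Lambda_j+\log\frac{q(X_{j+1},\ldots,X_n|X^j)}{p^v(X_{j+1},\ldots,X_n)}.$$
The first term is at least $3R/4$. By (5.3), $\Lambda_j$ exceeds $3R/8$ with probability at most $e^{-R/8}$. By Markov's inequality, the last term is below $-R/8$ with probability at most $e^{-R/8}$. This completes the proof.

For a general family, we shorten the block until it is close to i.i.d. in total variation.

**Proof of Theorem 1.1(c):** Let $\gamma=(2-2\beta)/(2-\beta)$. If the assertion fails, there is a sequence of records along which $R/n^\gamma\to\infty$. Set
$$k=\lfloor\varepsilon n/\sqrt R\rfloor,\qquad\tau=\frac{kR}{8n},$$
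where $\varepsilon$ is a constant small enough that (5.1) gives $K(j,k)\le1/8$. Since $R\to\infty$ and $R\le n\log B$, we have $k\to\infty$ and $k/n\to0$. So Lemma 5.1 applies eventually, and $\tau$ is of order $\sqrt R$.

Let $T$ be the sum in (5.2). By exchangeability, the values $\ell(Y_1),\ldots,\ell(Y_k)$ are distributed as a sample without replacement from its terms. Hence
$$E\Big(\sum_{i=1}^k\ell(Y_i)-\frac k{n-j}T\Big)^2\le k\,E\ell(Y_1)^2=O(\tau\log n).$$
When $T\ge R/4$, the centering term is at least $2\tau$. By (5.2) and Chebyshev's inequality,
$$P\Big\{\sum_{i=1}^k\ell(Y_i)\le\tau\Big\}\le2e^{-R/8}+O\Big(\frac{\log n}{\tau}\Big)\longrightarrow0.$$
So eventually $W_k(p,G)$, evaluated at $Y$, exceeds $\tau$ with probability at least $3/4$.

Replace the conditional law of $Y$ given $X^j$ by $p^k$. By Pinsker's inequality, this changes probabilities by at most $1/4$. Therefore some realization of $p$ has $P_p\{W_k>\tau\}\ge1/2$. Since $\tau/k=R/(8n)$ is bounded, (4.1) gives $R/n=O(r_k)$. By hypothesis,
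$$\frac Rn=O\big((\sqrt R/n)^\beta\big).$$
This says $R=O(n^\gamma)$, a contradiction. This completes the proof.

Under the assumptions of part (d), a much longer block can be used. We extract an exact i.i.d. sample from it, at the price of a few points that the fitted density has not seen. The construction is a sequential coupling in the manner of Marton (1986), combined with thinning.

**Proof of Theorem 1.1(d):** Let $\gamma=1-\beta$. The maximum of $R_m/m^\gamma$ over an initial segment occurs at a record, so it suffices to prove the bound at large records. Set
$$k=\lfloor\varepsilon n/\log n\rfloor,\qquad\tau=\frac{kR}{16n},$$
with a small constant $\varepsilon$ to be chosen. We may assume that $R\ge C$ and $\tau\ge3$, since otherwise $R=O(\log n)$. Write $K=K(j,k)$. Lemma 5.1 gives
$$ka_j\ge8\tau,\qquad K\le\frac{16C\varepsilon\tau}{\log n},\qquad k\,E\ell(Y_1)^2\le16C\tau\log n. \tag{5.5}$$

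*The coupling.* Let $g_i$ be the conditional density of $Y_i$ given $X^j$ and $Y^{i-1}$. By the chain rule, $\sum_iED(g_i\|p)=K$. Put
$$\kappa_i=\min\Big\{1,\frac{p(Y_i)}{2g_i(Y_i)}\Big\},\qquad d_i=\int(p/2-g_i)_+.$$
At step $i$, using independent randomization, keep $Y_i$ with probability $\kappa_i$. If it is not kept, then with probability $d_i/(\frac12+d_i)$ draw a new point from $(p/2-g_i)_+/d_i$. Otherwise produce no point.

Given the past, $Y_i$ is rejected with probability $\frac12+d_i$. So the point produced has subdensity
$$\min\{g_i,p/2\}+(p/2-g_i)_+=p/2.$$
Given $X^j$ and their number, the points produced are therefore i.i.d. from $p$.

For $u\ge0$ we have the elementary inequalities
$$(\tfrac12-u)_+\le u\log u-u+1,\qquad u\big(\min\{1,\tfrac1{2u}\}-\tfrac12\big)^2\le2(1-\sqrt u)^2.$$
Apply them with $u=g_i/p$, and use $H^2\le D$. The expected number of new points is at most $K$, and $\sum_iE(\kappa_i-\frac12)^2\le2K$. By the Cauchy-Schwarz inequality, the expected sum of $\ell$ over the kept points is at least
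$$\tfrac12ka_j-\sqrt{2K\,k\,E\ell(Y_1)^2}.$$

*Fitting the new points.* Suppose the family is convex and there is at least one new point. For each new point, choose a member of $G$ attaining $m_1$ there. Mix $p_{\hat f}$ with the average of these members, giving the average weight $1/n$. By (5.4), the mixture is at least $p/n^2$ at each new point. Its log likelihood on the kept points is at most $2$ below that of $p_{\hat f}$. If instead the density ratios are bounded, then $p_{\hat f}\ge p/A\ge p/n^2$ for large $n$, and no mixing is needed.

In both cases the fits range over a fixed finite $G'\subset\mathcal F$. For the produced sample, the maximized log likelihood ratio over $G'$ has expectation at least
$$\tfrac12ka_j-\sqrt{2K\,k\,E\ell(Y_1)^2}-2K\log n-2.$$
By (5.5), this is at least $3\tau-2$ if $\varepsilon$ is small. So there are a density $p$ and a size $m\le k$ with
$$E_p\,W_m(p,G')_+\ge3\tau-2. \tag{5.6}$$

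*Conclusion.* Since $E_pe^{W_m}\le e^{R_m}$, we have $E_p(W_m-R_m)_+\le1$. Thus (5.6) implies $\tau\le R_m\le m\log B$. It also implies
$$3\tau-2\le\tau+R\,P_p\{W_m>\tau\}+1,$$
so that $P_p\{W_m>\tau\}\ge\tau/R$. By (4.1),
$$m\,r_m\ge\frac{\tau^2}{(1+\log B)R}.$$
The right side is of order $R/\log^2n$, and the left side is $O(n^{1-\beta})$. This completes the proof.

## 6. A NOTE ON THE SHARPNESS OF THE EXPONENT

The proof of part (c) recovers only the square root of the regret as a typical likelihood gain. This loss is real. The reason is the birthday problem, which also limits finite de Finetti theorems (Diaconis and Freedman 1980). We build a family that can fit $M$ points provided that they lie in different groups. A code must pay for all $M$ points, whereas a diffuse random sample repeats a group after about $\sqrt M$.

**Proof of Theorem 1.1(e):** Let $\alpha=\beta/(2-\beta)$. Take an interval $I_0$ of length one, and let $g=1_{I_0}$. Next to it place disjoint intervals $I_M$, for $M=4,16,64,\ldots$, with summable lengths
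$$h_M=M^{-\alpha/(1-\alpha)}.$$
Divide $I_M$ into $M$ equal groups, and each group into $2^M$ equal cells. Let $\mathcal F_M$ consist of the $2^{M^2}$ densities
$$(1-h_M2^{-M})\,g+1_V,$$
where $V$ is a union of one cell from each group. Let $\mathcal F=\bigcup_M\mathcal F_M$.

*The regret.* Take $n=\lceil M/h_M\rceil$ and $j=M/4$. Consider the samples with $j$ points in distinct groups of $I_M$ and all other points in $I_0$. They have Lebesgue measure
$$\binom nj h_M^j\prod_{i<j}(1-i/M)\ge4^j(3/4)^j=3^j.$$
On each of them the maximum likelihood is at least $(1-h_M2^{-M})^n\ge1/2$. Hence $R_n\ge(M/4)\log3-\log2$.

Here $n$ is of order $M^{1/(1-\alpha)}$, and $R_n$ is nondecreasing. So $R_n\ge cn^{1-\alpha}$ for all large $n$, and $1-\alpha=(2-2\beta)/(2-\beta)$.

*The risk.* Fix a large $n$ and any density $p$, and put $t=16\,n^{1-\beta}\log^{3/2}n$. Call $f$ *bad* if $p_f^n(X^n)\ge p^n(X^n)$ and $nH^2(p,p_f)\ge t$. We show that a bad $f$ exists with probability $O((\log n)/n)$, uniformly in $p$. Since $H^2\le2$, this proves the risk bound.

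We repeatedly use Markov's inequality in the following form, valid for nonnegative functions $w$ and constants $a>0$:
$$P_p\Big\{a^2\prod_iw(X_i)\ge p^n(X^n)\Big\}\le a\Big(\int\sqrt{wp}\Big)^n. \tag{6.1}$$

First consider the $M$ with $2^M\le n^5$. Together they supply $\exp\{O(\log^2n)\}$ densities. By (6.1), each is bad with probability at most $e^{-t/2}$, so their total contribution is $O(1/n)$.

Every remaining density is within squared Hellinger distance $2n^{-5}$ of $g$. None can be bad unless $\Delta=H^2(p,g)$ satisfies $n\Delta\ge t/2$, which we now assume. Note that $\int_{I_0}\sqrt p=1-\Delta/2$, and that $p$ has mass at most $\Delta$ outside $I_0$.

Next consider the $M>n^{2(1-\beta)}$. The union $U$ of their intervals has length $|U|=O(n^{-\beta})$, and all their densities lie below $w=g+1_U$. By (6.1), the probability that one of them is bad is at most
$$\big(1-\Delta/2+\sqrt{\Delta|U|}\big)^n\le\exp\{-n\Delta/4+n|U|\}\le1/n.$$

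There remain $O(\log n)$ values of $M$. Fix one. Call a cell of $I_M$ *heavy* if its probability under $p$ is at least $n^{-3}$, and *light* otherwise. The heavy cells have total length at most $n^32^{-M}\le n^{-2}$. The probability that two observations share a light cell is at most $1/n$.

Let $s=\lceil2\sqrt{M\log n}\,\rceil$. Independent draws from a distribution on $M$ groups are most likely to be distinct when the distribution is uniform, by Maclaurin's inequality. Condition on the number of observations in light cells. The probability that there are more than $s$ of them, all in distinct groups, is then at most $e^{-s^2/(2M)}\le n^{-2}$.

Outside these two events, a member of $\mathcal F_M$ can have positive likelihood only if at most $s$ observations lie in light cells. Let $w$ equal $1$ on $I_0$ and on the heavy cells, $n^{-2}$ on the light cells, and $0$ elsewhere. The likelihood is then at most $n^{2s}\prod_iw(X_i)$. By (6.1), the probability that this bound reaches $p^n(X^n)$ is at most
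$$n^s(1-\Delta/2+2/n)^n\le\exp\{s\log n-t/4+2\}\le1/n,$$
because $s\log n\le3n^{1-\beta}\log^{3/2}n$. Summing over the remaining $M$ completes the proof.
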